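# Lower Bounds for Double-Loop Smoothing with a Moving Entropic Center

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double-loop ASGARD method of Tran-Dinh, Alacaoglu, Fercoq and Cevher smooths a composite convex problem with a Bregman distance and moves the dual center after each inner loop. Its non-ergodic $\mathcal O(1/k)$ rate is stated for general Bregman distances, including the Kullback–Leibler (KL) divergence. Working with Euclidean primal steps, we show that this rate fails for KL and determine how much of it retuning can recover. With KL and the published parameters, there are linear programs with $\mathcal O(\varepsilon^{-2})$ variables and constraints on which none of the first $\exp(\Omega(\varepsilon^{-2}))$ iterates is $\varepsilon$-optimal. Over all predetermined schedules with nonincreasing smoothness parameter, the best anytime rate of the outer iterates on bounded domains has exponent exactly $6-4\sqrt2\approx0.343$. For a single hinge term and the published parameters, the $\mathcal O(1/k)$ rate holds on all problems if and only if the prox-function has a bounded derivative. Otherwise the error is arbitrarily slow to decay on a fixed problem in the plane.

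## 1 Introduction

We consider the composite convex problem

$$P^\star:=\min_{x\in\mathbb R^p}\big\{P(x):=f(x)+g(Ax)\big\},\tag{1}$$

where $f$ is proper, closed and convex, $g$ is convex and Lipschitz, and $A\in\mathbb R^{n\times p}$.

Nesterov's smoothing [3] reaches accuracy $\varepsilon$ in $\mathcal O(1/\varepsilon)$ iterations when $\varepsilon$ is fixed beforehand. ASGARD [2] removes this requirement and has an $\mathcal O(1/k)$ rate on its last iterate. The double-loop method of [1] adds two features: it moves the dual center at each restart, and it accepts general Bregman distances. The KL divergence is given in [1] as an example that ASGARD excludes and the new method covers.

The estimate in [1, Theorem 3.1] involves the supremum of the prox-diameters around *all* centers generated by the method. The theorem concludes that the rate is $\mathcal O(1/k)$ whenever $\operatorname{dom}g^*$ is bounded. For KL, however, this supremum can be infinite on the simplex. One could hope to replace it by the initial diameter $\log n$, to select the best iterate, or to retune the parameters. We show that none of these restores the rate.

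**Contributions:** All results concern Euclidean primal steps and hold for both update options of [1, Algorithm 2].

- **(a)** With KL and any *balanced* schedule, a class that contains the schedule of [1], finding even one $\varepsilon$-optimal iterate can take $\exp(\Omega(\varepsilon^{-2}))$ iterations. The hard problems are linear programs of dimension $\mathcal O(\varepsilon^{-2})$.
- **(b)** With KL and a bounded primal domain, we optimize over all predetermined schedules whose smoothness parameter is nonincreasing. The best anytime exponent for the outer iterates is $6-4\sqrt2$, and we give a schedule that attains it. The corresponding complexity $\varepsilon^{-(3/2+\sqrt2)}$ is worse than that of the subgradient method.
- **(c)** For $g(u)=\max\{0,u\}$ and the schedule of [1], we characterize the prox-functions for which the $\mathcal O(1/k)$ rate holds. This gives a counterexample to the final assertion of [1, Theorem 3.1].

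With the schedule of [1], a weighted average of the outer iterates does converge at rate $\mathcal O(\log n/k)$ under KL. In this geometry the ergodic sequence is therefore exponentially faster, in the worst case, than the best non-ergodic iterate.

**Paper organization:** Section 2 recalls the algorithm and states two lemmas. Section 3 presents the results, and Section 4 compares them with earlier work. Section 5 proves the theorems. The remaining proofs are in Section 6.

## 2 Mathematical tools and the double-loop method

**Notation:** The primal norm is Euclidean, and $t_+:=\max\{t,0\}$. The prox-function $\psi$ is continuous and 1-strongly convex on $\operatorname{dom}g^*$ for a given norm, and $B$ is its Bregman distance. We assume that (1) has a solution $x^\star$, and we normalize the induced operator norm to $\|A\|=1$.

### 2.1 The algorithm

A *schedule* is a sequence $(\beta_s,m_s)_{s\ge0}$ with $\beta_s>0$ and integers $m_s\ge1$. Given the center $\dot y^s$, let $y_s(x)$ be the maximizer in

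$$F_s(x):=f(x)+\max_y\big\{\langle Ax,y\rangle-g^*(y)-\beta_sB(y,\dot y^s)\big\}.$$

Put $K_s:=\sum_{r<s}m_r$ and $\bar x^0=\hat x^0=x^0$. *Stage* $s$ consists of the steps $k=K_s+j$ for $0\le j<m_s$. With $\tau_k:=2/(j+2)$ and $\gamma_k:=\beta_s/\tau_k$, step $k$ is

$$\begin{aligned}
\tilde x^k&=(1-\tau_k)\bar x^k+\tau_k\hat x^k,\qquad \tilde y^{k+1}=y_s(\tilde x^k),\\
\hat x^{k+1}&=\operatorname{prox}_{\gamma_kf}(\hat x^k-\gamma_kA^\top\tilde y^{k+1}),\\
\bar x^{k+1}&=\begin{cases}(1-\tau_k)\bar x^k+\tau_k\hat x^{k+1}&\text{(Option 1)},\\ \operatorname{prox}_{\beta_sf}(\tilde x^k-\beta_sA^\top\tilde y^{k+1})&\text{(Option 2)}.\end{cases}
\end{aligned}$$

The stage outputs the *outer iterate* $\bar x^{K_{s+1}}$ and sets $\dot y^{s+1}=y_s(\bar x^{K_{s+1}})$. Since $\tau_{K_s}=1$, each stage restarts from $\hat x^{K_s}$.

This is the iteration analyzed in the proof of [1, Theorem 3.1]. The listing in [1] prints only the Euclidean form of the center update. The schedule of [1] is

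$$\beta_{s+1}=\beta_s/\omega,\qquad m_{s+1}=\lfloor\omega(m_s+1)\rfloor,\qquad\omega>1.\tag{2}$$

We use the standard estimate for accelerated proximal gradient steps [4]. For both options and all $z\in\operatorname{dom}f$,

$$F_s(\bar x^{k+1})\le(1-\tau_k)F_s(\bar x^k)+\tau_kF_s(z)+\tfrac{\tau_k^2}{2\beta_s}\big(\|\hat x^k-z\|^2-\|\hat x^{k+1}-z\|^2\big).\tag{3}$$

The *points of stage $s$* are $\hat x^k,\tilde x^k,\hat x^{k+1},\bar x^{k+1}$ for $K_s\le k<K_{s+1}$. We call the superscript the *index* of the point. We also define

$$\Gamma_s:=\sum_{k=K_s}^{K_{s+1}-1}\gamma_k=\tfrac14\beta_sm_s(m_s+3),\qquad T_s:=\sum_{r<s}\Gamma_r,\qquad H_s:=\sum_{r<s}\frac1{\beta_r}.$$

Thus $T_s$ and $H_s$ are the total primal and dual step lengths before stage $s$. Note that $\Gamma_s\le\beta_sm_s^2$.

### 2.2 The entropic class

Let $\mathcal P$ be the class of problems (1) in which:

- $g(u)=\max_i(u_i-b_i)$;
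- the largest Euclidean norm of a row of $A$ is 1;
- $\operatorname{dom}f$ contains $x^0$ and has diameter at most 1.

On $\mathcal P$, the method uses the KL divergence on the simplex and a uniform $\dot y^0$. Write $c(x):=Ax-b$. For $k$ in stage $s$, we have $\tilde y^{k+1}_i\propto\exp(U_i^k)$, where

$$U^k:=\sum_{r<s}\frac{c(\bar x^{K_{r+1}})}{\beta_r}+\frac{c(\tilde x^k)}{\beta_s}.\tag{4}$$

If $\nu$ of the functions $c_i$ vanish identically, then

$$\tilde y_i^{k+1}\le\exp(U_i^k)/\nu.\tag{5}$$

A row that was slack in the past can therefore be violated without the method reacting. All our examples exploit this.

### 2.3 Two lemmas

The first lemma locates the iterates when the dual term is small.

**Lemma 2.1.** *Let $f$ be separable. Fix a coordinate, let $\varphi$ be the corresponding summand of $f$, and let $\rho_k$ be that coordinate of $A^\top\tilde y^{k+1}$. Let $r\le s$. Let $v_0$ be that coordinate of $\hat x^{K_r}$, and $v$ that coordinate of a point of stage $s$ with index $l$. Put $D:=\sum_{k=K_r}^{l-1}\gamma_k|\rho_k|$. For $\ell\in\mathbb R$ and $\epsilon\ge0$:*

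*(a) If all subgradients of $\varphi$ on $(\ell,\infty)$ are at least $\epsilon$, then $v\le\ell+\big(v_0-\ell-\epsilon(T_s-T_r)\big)_++D$.*

*(b) If all subgradients of $\varphi$ on $(-\infty,\ell)$ are at most $\epsilon$, then $v\ge\min\{\ell,v_0\}-\epsilon(T_{s+1}-T_r)-D$.*

We call a schedule *$M$-balanced*, where $M\ge1$, if for all $s$

$$1/M\le\beta_sm_s\le M\qquad\text{and}\qquad m_s\le M\max\{K_s,1\}.$$

Schedule (2) is balanced for some $M$. Indeed, $m_0\omega^s\le m_s\le(m_0+\frac{\omega}{\omega-1})\omega^s$ and $m_{s+1}\le2\omega m_s$.

For an $M$-balanced schedule, set

$$Q:=32M^3,\qquad\Lambda:=2M^3Q^3,\qquad\lambda:=\frac1{64\Lambda},\qquad\kappa:=\sqrt{1-\lambda^2}.$$

Let $s_0:=0$ and $s_j:=\min\{s:K_s\ge Q^j\}$ for $j\ge1$. *Block* $j$ consists of the stages $s_j\le s<s_{j+1}$. Put $t_j:=T_{s_j}$ and $w_j:=H_{s_j}$.

**Lemma 2.2.** *For an $M$-balanced schedule, $\Gamma_s\le M^2(H_{s+1}-H_s)$, $H_s\ge K_s/M$ and $w_3\le\Lambda$. For $j\ge1$,*

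$$t_{j+1}\ge4t_j,\qquad w_{j+1}\ge16w_j,\qquad w_{j+3}\le\Lambda w_j.$$

## 3 Main results

### 3.1 No iterate is accurate

**Theorem 3.1.** *Let the schedule be $M$-balanced. For every $N\ge3$ there is a problem in $\mathcal P$ with $p=N$ and $n\le C_MN$, in which $f$ is linear on a box, such that*

$$\min\{P(\bar x^k),P(\hat x^k),P(\tilde x^k)\}-P^\star\ge\frac{\lambda}{4\sqrt N}\qquad\text{for all }k<Q^{N-1}.$$

*The constant $C_M$ depends only on $M$.*

Two consequences are worth noting.

- Taking $N\asymp\varepsilon^{-2}$ gives the lower bound $\exp(\Omega(\varepsilon^{-2}))$. In particular, no bound of the form $\mathrm{poly}(p,n)\,k^{-\alpha}$ with $\alpha>0$ holds for the best iterate.
- The schedule $m_s=1$, $\beta_s=\beta$ is balanced. In this case $\tilde y_i^{k+1}\propto\tilde y_i^k\exp\big(c_i(2\hat x^k-\hat x^{k-1})/\beta\big)$ for $k\ge1$. The theorem thus covers the Chambolle–Pock method with an entropic dual step, whose average converges at rate $\mathcal O(1/k)$ [5].

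### 3.2 The best rate over all homotopy schedules

We say that a schedule has *anytime exponent* $\alpha>0$ if there is a constant $C$ such that

$$P(\bar x^{K_s})-P^\star\le C(\log2n)^C\,K_{s+1}^{-\alpha}\quad\text{for all }s\ge1\text{ and all problems in }\mathcal P.\tag{6}$$

Equivalently, at every iteration $k$ the most recent outer iterate has error $\mathcal O(k^{-\alpha})$, up to powers of $\log n$. The same schedule is used for all problems. For schedule (2) we have $K_{s+1}\asymp K_s$, so the rate asserted in [1] corresponds to $\alpha=1$.

**Theorem 3.2.** *If $(\beta_s)$ is nonincreasing and the schedule has anytime exponent $\alpha$, then $\alpha\le6-4\sqrt2$. The exponent $6-4\sqrt2$ is attained by*

$$\beta_s=\exp(-a^s),\qquad m_s=\big\lceil\exp(a^s-\tfrac12a^{s-1})\big\rceil,\qquad a=1+1/\sqrt2.\tag{7}$$

The upper bound on $\alpha$ places no restriction on $(m_s)$. It therefore includes schedules that insert short corrective stages between long ones.

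### 3.3 Which prox-functions are admissible

**Theorem 3.3.** *Let $n=1$, $g(u)=u_+$ and $\dot y^0\in(0,1)$. Let $\psi$ be continuous and 1-strongly convex on $[0,1]$, and differentiable on $(0,1)$.*

*(a) If $\psi'$ is bounded and the schedule is (2), then $P(\bar x^{K_s})-P^\star=\mathcal O(1/K_s)$ on every problem.*

*(b) If $\psi'$ is unbounded and the schedule is balanced, then for every positive sequence $\varepsilon_k\to0$ there are a problem with $p=2$ and compact $\operatorname{dom}f$, and a starting point, such that*

$$\limsup_{s\to\infty}\frac{P(\bar x^{K_s})-P^\star}{\varepsilon_{K_s}}=\infty.$$

Part (b) applies to $\psi(y)=y\log y+(1-y)\log(1-y)$, which generates the KL divergence on two points. Here $\operatorname{dom}g^*=[0,1]$ is bounded, so the final assertion of [1, Theorem 3.1] fails. The displayed estimate of that theorem is not contradicted, since its right-hand side is infinite on this example.

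The next result adapts the analysis of [1] and records what remains true.

**Proposition 3.4.** *Use schedule (2). Let $\Delta_s:=\sup_{y\in\operatorname{dom}g^*}B(y,\dot y^s)$ and $\check x^s:=H_s^{-1}\sum_{r<s}\bar x^{K_{r+1}}/\beta_r$. There is a constant $C$, depending only on $\beta_0,m_0,\omega$, such that for $s\ge1$*

$$P(\check x^s)-P^\star\le C\,\frac{\|x^0-x^\star\|^2+\Delta_0}{K_s},\qquad P(\bar x^{K_s})-P^\star\le C\,\frac{\|x^0-x^\star\|^2+\Delta_0+\Delta_{s-1}}{K_s}.$$

On $\mathcal P$ we have $\Delta_0=\log n$.

## 4 Further discussion and comparison with previous work

With exact inner solves and KL, the outer loop is a form of the exponential method of multipliers. Tseng and Bertsekas [6] analyze that method through weighted primal averages. Yan and He [7] prove ergodic rates for Bregman augmented Lagrangian methods, and Laude [8] treats inexact proximal versions. The weights $1/\beta_r$ in Proposition 3.4 come from this line of work.

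The idea that an entropic method is slowed by its memory of old payoffs is due to Cai et al. [9]. They show that optimistic multiplicative weights with a constant step has no uniform last-iterate rate in $2\times2$ games, and they raise the question of varying steps. In [10] they prove an $\Omega(1/\log k)$ bound for a random iterate, but a polynomial rate for the best iterate in $2\times2$ games with a fully mixed equilibrium. Lazarsfeld et al. [11] improve that rate and show that it does not extend to the distance from equilibrium. The preprint [12] separates the best iterate from Euclidean methods in games with at least three actions.

The lower bounds in [9–12] concern optimistic learning in matrix games, and we claim no improvement for that algorithm. They do not apply to the method of [1], whose dual steps $1/\beta_s$ grow without bound and whose primal updates are accelerated inner loops. Theorem 3.2 shows that growing steps change the answer: they recover a polynomial rate, but only up to a sharp exponent. We know of no earlier lower bound that optimizes over the schedules of such a method.

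Our results have the following limits.

- We do not treat non-Euclidean primal distances or the FISTA variant of [1].
- We do not prove that the bound in Theorem 3.1 is tight, and we have not optimized its constants.
- Theorem 3.2 says nothing about nonmonotone $(\beta_s)$, adaptive schedules, or outputs other than the outer iterates.

## 5 Convergence analysis: the proofs of Theorems 3.1, 3.2 and 3.3

### 5.1 The proof of Theorem 3.1

**The problem.** Let $\delta:=1/\sqrt N$, $\eta:=\lambda\delta/8$ and $x^0:=(\delta,\dots,\delta)$. Let

$$f(x):=\sum_{j=1}^N\frac{\delta}{t_j}x_j\quad\text{on }[0,\delta]^N,$$

and $f:=+\infty$ elsewhere. With the convention $x_0:=0$, take the rows

$$c_i(x):=\lambda x_{i+2}-\kappa x_i-2\eta,\qquad i=0,\dots,N-2,$$

together with $\nu:=\lceil4M^2/\eta^2\rceil$ rows that vanish identically. This problem is in $\mathcal P$ and has $n\le C_MN$. Moreover $x^\star=0$, $P^\star=0$, and $P\ge c_i$ for each $i$.

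We prove by induction on $k$ that, for $k$ in stage $s$ and $0\le i\le N-2$,

$$\tilde y_i^{k+1}\le2\exp(-\eta H_{s+1})/\nu.\tag{8}$$

Assume that (8) holds for all $k<l$.

**Location of the points.** Each coordinate appears in at most two rows, with coefficients of modulus at most 1. By Lemma 2.2, for each coordinate,

$$\sum_{k<l}\gamma_k|\rho_k|\le\frac{4M^2}{\nu}\sum_s(H_{s+1}-H_s)e^{-\eta H_{s+1}}\le\frac{4M^2}{\nu\eta}\le\eta.$$

Let $x$ be a point of index at most $l$ in block $q$. It lies in the box. Apply Lemma 2.1 with $r=0$ and $\epsilon=\delta/t_j$, taking $\ell=0$ in (a) and $\ell=\delta$ in (b). Since $t_{j-1}\le t_j/4$, we get

$$x_j\le\eta\ \text{ if }q\ge j,\qquad x_j\ge\tfrac34\delta-\eta\ \text{ if }q\le j-2.\tag{9}$$

Consequently,

$$c_i(x)+\eta\le\begin{cases}-\delta/2,&q\le i-2,\\ \lambda\delta,&i-1\le q\le i+1,\\ 0,&q\ge i+2.\end{cases}\tag{10}$$

**The multipliers.** Let step $l$ belong to stage $s$. All points in the expression (4) for $U^l$ have index at most $l$, so (10) applies to them. We bound $U_i^l+\eta H_{s+1}$ in three cases.

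- If $s$ lies in a block $q\le i-2$, it is nonpositive.
- If $i\ge2$ and $s$ lies in a later block, it is at most $-\frac\delta2w_{i-1}+\lambda\delta w_{i+2}\le0$.
- If $i\le1$, it is at most $\lambda\delta w_3\le\frac12$.

Now (5) gives (8) for $k=l$, which completes the induction.

**The error.** By (9), every point of block $i\le N-2$ satisfies

$$P(x)\ge c_i(x)\ge\lambda(\tfrac34\delta-\eta)-\eta-2\eta\ge2\eta=\frac{\lambda}{4\sqrt N}.$$

These blocks contain $K_{s_{N-1}}\ge Q^{N-1}$ steps. $\square$

### 5.2 The proof of Theorem 3.2

#### 5.2.a Attainment

Let $x:=\bar x^{K_{s+1}}$, and let $i$ maximize $c_i(x)$. For every row $i'$ and every $z\in\operatorname{dom}f$, we have $c_{i'}(z)-c_i(z)\le2$. Hence $\log(1/\dot y_i^s)\le\log n+2H_s$.

Since $F_s=f+\beta_s\log\sum_{i'}\dot y^s_{i'}e^{c_{i'}/\beta_s}$, it follows that

$$P(x)\le F_s(x)+\beta_s(\log n+2H_s).$$

Telescoping (3) at a minimizer of $F_s$ gives $F_s(x)-\min F_s\le2/(\beta_sm_s^2)$. Also $\min F_s\le P^\star$. Therefore

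$$P(\bar x^{K_{s+1}})-P^\star\le\frac{2}{\beta_sm_s^2}+\beta_s(\log n+2H_s).$$

For schedule (7), the right-hand side is $\mathcal O\big(\log(2n)\exp(-(a-1)a^{s-1})\big)$. Moreover $K_{s+2}=\mathcal O\big(\exp(\frac12a(2a-1)a^{s-1})\big)$. Thus (6) holds with

$$\alpha=\frac{2(a-1)}{a(2a-1)}=6-4\sqrt2.$$

#### 5.2.b Two hard problems

For $s\ge1$, write $m=m_{s-1}$ and define

$$\bar T_s:=T_{s-1}+\beta_{s-1}(m^2+5m+2)/8.$$

Direct computation gives

$$\tfrac12(T_{s-1}+T_s)\le\bar T_s\le T_s,\qquad\text{and}\qquad T_s-\bar T_s\ge\tfrac15\Gamma_{s-1}\ \text{ if }m\ge2.\tag{11}$$

**Lemma 5.1.** *Fix any schedule and $s\ge1$.*

*(a) Some problem in $\mathcal P$ with $n=1$ has $P(\bar x^{K_s})-P^\star\ge1/(4T_s)$.*

*(b) Suppose that $1\le r<s$, $T_s\ge2$ and $\bar T_s-\bar T_r\ge T_s/8$. Then some problem in $\mathcal P$ with $n=1+\lceil16T_sH_s/H_r\rceil$ has $P(\bar x^{K_s})-P^\star\ge H_r/(32H_s)$.*

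*Proof.* (a) Take $f(x)=x_1/(2T_s)$ on $[0,1]\times\{0\}$, $c(x)=x_2$ and $x^0=(1,0)$. Lemma 2.1(b) gives $\bar x_1^{K_s}\ge\frac12$.

(b) Put

$$\epsilon:=1/T_s,\qquad\mu:=H_r/(8H_s),\qquad x_e:=1-\epsilon\bar T_s\in[0,\tfrac12].$$

Take $f(x)=\epsilon x$ on $[0,1]$ and $x^0=1$. Use one row $c_1(x)=x_e+\mu-x$ and $\nu=\lceil2T_s/\mu\rceil$ zero rows. The solution is $x^\star=x_e+\mu$.

Let $\hat z,\tilde z,\bar z$ be the sequences obtained by deleting the term $A^\top\tilde y^{k+1}$ from the method. They stay in $[0,1]$ up to index $K_s$, and the two options coincide for them. For $q<s$ and $1\le j\le m_q$, induction on $j$ gives

$$\begin{aligned}
\hat z^{K_q+j}&=1-\epsilon\big(T_q+\beta_q\,j(j+3)/4\big),\\
\bar z^{K_q+j}&=1-\epsilon\big(T_q+\beta_q(j^2+5j+2)/8\big),\\
\tilde z^{K_q+j-1}&=\bar z^{K_q+j}+\epsilon\beta_q.
\end{aligned}$$

Thus $\bar z^{K_s}=x_e$. The points $\tilde z,\bar z$ of stages $q<s$ are at least $x_e$. Those of stages $q<r$ are at least $1-\epsilon\bar T_r\ge x_e+\frac18$.

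In the actual method, a proximal step of length $\theta\le\gamma_k$ maps $v$ to the projection of $v-\theta\epsilon+\theta\tilde y_1^{k+1}$ onto $[0,1]$. This projection is monotone and nonexpansive. By induction, each actual point $x$ of index $l\le K_s$ and its counterpart $z$ satisfy

$$z\le x\le z+\sum_{k<l}\gamma_k\tilde y_1^{k+1}.$$

Hence $c_1\le\mu$ at all points occurring in (4) for $k<K_s$, and $c_1\le\mu-\frac18\le0$ at those from stages $q<r$. Since $\mu H_s=H_r/8$, we get $U_1^k\le0$ for all $k<K_s$.

By (5), $\tilde y_1^{k+1}\le1/\nu$. So $\bar x^{K_s}\le x_e+T_s/\nu\le x_e+\mu/2$, and the error is at least $(1-\epsilon)\mu/2\ge\mu/4$. $\square$

#### 5.2.c Consequences of an anytime guarantee

Suppose that $(\beta_s)$ is nonincreasing and that (6) holds with an exponent larger than $6-4\sqrt2$. Fix $\alpha\in(6-4\sqrt2,1)$ strictly below that exponent. All indices below are taken sufficiently large.

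Lemma 5.1(a) gives

$$T_s\ge K_{s+1}^\alpha.\tag{12}$$

In particular $T_s\to\infty$. Also $H_s\ge s/\beta_0\to\infty$ and $T_s\le\beta_0K_s^2$.

Call $r$ a *jump* if $T_r\ge4T_{r-1}$. We claim that, for $r<s$,

$$H_s\ge K_{s+1}^\alpha H_r\qquad\text{if }T_s\ge4T_r\text{ or if }r\text{ is a jump}.\tag{13}$$

We first check the hypothesis of Lemma 5.1(b).

- If $T_s\ge4T_r$, then (11) gives $\bar T_s-\bar T_r\ge T_s/4$.
- If $r$ is a jump, then $\Gamma_{r-1}\ge\frac34T_r$ is large, which forces $m_{r-1}\ge2$. Then (11) gives $\bar T_s-\bar T_r\ge\frac12(T_s-T_r)+\frac3{20}T_r\ge T_s/8$.

If (13) failed, the lemma would give a problem with $n$ polynomial in $K_{s+1}$ and error at least $K_{s+1}^{-\alpha}/32$. This contradicts (6), and the claim follows.

#### 5.2.d Almost all growth of $T_s$ occurs at jumps

Given $s$, let $s'$ be the first index with $T_{s'}\ge2T_s$. Applying (12) at $s'-1$ gives $K_{s'}\le(2T_s)^{1/\alpha}$. Since $(\beta_s)$ is nonincreasing, $1\le T_s\le T_{s'}-T_s\le\beta_sK_{s'}^2$. Therefore

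$$H_s\le s/\beta_s\le K_{s'}^3\le(2T_s)^{3/\alpha}.\tag{14}$$

Combine (13) and (14) with $K_s\ge\sqrt{T_s/\beta_0}$. This yields a constant $c_0>0$ such that

$$\log H_s\ge(1+c_0)\log H_r\qquad\text{whenever }T_s\ge4T_r.\tag{15}$$

Now suppose that there is no jump in $(r,s]$. Let $r_0:=r$, and let $r_{i+1}$ be the first index with $T_{r_{i+1}}\ge4T_{r_i}$. Let $r_q$ be the last of these indices that is at most $s$.

Since there is no jump, $T_{r_{i+1}}<16T_{r_i}$ for $i<q$. Hence $T_s<4\cdot16^qT_r$. By (14) and (15), $q=\mathcal O(\log\log T_s)$. We conclude that

$$\log T_s\le\log T_r+\mathcal O(\log\log T_s).\tag{16}$$

Since $T_s\to\infty$, there are infinitely many jumps $\sigma_1<\sigma_2<\cdots$.

#### 5.2.e The recursion between jumps

Put $k_i:=\log K_{\sigma_i}$ and $h_i:=\log H_{\sigma_i-1}$. By (16), and by (12) at $\sigma_{i+1}-1$,

$$\log T_{\sigma_i}\ge(1-o(1))\,\alpha k_{i+1}.$$

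The stage ending at $\sigma_i$ has $\Gamma_{\sigma_i-1}\ge\frac34T_{\sigma_i}$. By (13), it also has $1/\beta_{\sigma_i-1}\ge\frac12H_{\sigma_i}$. Since $K_{\sigma_i}^2\ge\Gamma_{\sigma_i-1}/\beta_{\sigma_i-1}$, we obtain

$$2k_i\ge(1-o(1))\,\alpha k_{i+1}+\log H_{\sigma_i}-\log\tfrac83.\tag{17}$$

Let $a_i:=k_{i+1}/k_i\ge1$ and $z_i:=h_i/(\alpha k_i)\ge0$. By (17), $(a_i)$ is bounded. Because $2/(6-4\sqrt2)=3+2\sqrt2$, we can fix $\Theta$ with $2/\alpha<\Theta<3+2\sqrt2$.

*Case 1: $\sigma_{i+1}=\sigma_i+1$.* By (13), $h_{i+1}=\log H_{\sigma_i}\ge h_i+\alpha k_{i+1}$. Together with (17), this gives

$$2a_i+z_i\le\Theta,\qquad z_{i+1}\ge1+\frac{z_i}{a_i}\ge1+\frac{2z_i}{\Theta-z_i}.$$

*Case 2: $\sigma_{i+1}>\sigma_i+1$.* The two alternatives in (13) give, respectively,

$$\log H_{\sigma_i}\ge h_i+\alpha k_i\qquad\text{and}\qquad h_{i+1}\ge\log H_{\sigma_i}+\alpha k_{i+1}.$$

Together with (17), this gives

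$$a_i+z_i+1\le\Theta,\qquad z_{i+1}\ge1+\frac{z_i+1}{a_i}\ge1+\frac{z_i+1}{\Theta-1-z_i}.$$

In both cases the same quadratic appears:

$$z_{i+1}-z_i\ge\frac{z_i^2-(\Theta-1)z_i+\Theta}{d_i},$$

where $d_i\in(0,\Theta]$ equals $\Theta-z_i$ in Case 1 and $\Theta-1-z_i$ in Case 2. The numerator is at least $\Theta-(\Theta-1)^2/4$, which is positive for $2<\Theta<3+2\sqrt2$. Thus $z_i\to\infty$, contradicting $z_i\le\Theta$. $\square$

### 5.3 The proof of Theorem 3.3

If $\psi'$ is bounded, then $\Delta_s\le2\sup|\psi'|$ for all $s$. Part (a) thus follows from Proposition 3.4.

For (b), we may assume $\psi'(0+)=-\infty$. Indeed, replacing $(f,A,\psi,\dot y^0)$ by $(f+A\,\cdot\,,-A,\psi(1-\cdot),1-\dot y^0)$ changes neither $P$ nor the primal iterates.

For $u\le0$, define $\zeta(u)\in(0,\dot y^0]$ by $\psi'(\zeta(u))=\psi'(\dot y^0)+u$. The function $\zeta$ is increasing, and

$$\int_{-\infty}^0\zeta(u)\,du=\int_0^{\dot y^0}\big(\psi'(\dot y^0)-\psi'(y)\big)\,dy=B(0,\dot y^0)<\infty.$$

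Hence $I(V):=\int_{-\infty}^{-V}\zeta(u)\,du$ tends to 0 as $V\to\infty$. With $c(x):=Ax$, we have $\tilde y^{k+1}=\zeta(U^k)$ as long as all partial sums in (4) are nonpositive.

**The problem.** Let $c(x):=\lambda x_2-\kappa x_1$ and $\ell_i:=\ell_0(\lambda/9)^i$. We choose integers $j_0\ge2$ and $j_{i+1}\ge j_i+5$ below.

*Round* $i$ consists of the blocks $j_{i-1}+2,\dots,j_i+1$, except that round 0 starts at block 0. Let $G_i$ be the value of $H_s$ at the start of round $i$. Put $V_0:=0$ and $V_{i+1}:=\lambda\ell_i(G_{i+1}-G_i)$.

First choose $\ell_0$, and then $j_0,j_1,\dots$ in turn, so large that for all $i\ge0$

$$\frac{M^2I(V_i)}{\lambda\ell_i}\le\frac{\ell_{i+1}}{16},\qquad\varepsilon_k\le\frac{\ell_i}{i+1}\ \text{ for all }k\ge Q^{j_i}.\tag{18}$$

This is possible because $V_{i+1}\to\infty$ as $j_i\to\infty$.

Set $J_{1,i}:=j_i$ and $J_{2,i}:=j_i+2$. For $e\in\{1,2\}$, let $\varphi_e$ be the continuous function on $[0,\ell_0]$ with $\varphi_e(0)=0$ and slope $2\ell_i/t_{J_{e,i}}$ on $(\ell_{i+1},\ell_i)$. The slopes decrease with $i$, so $\varphi_e$ is convex.

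Take $f(x):=\varphi_1(x_1)+\varphi_2(x_2)$ on $[0,\ell_0]^2$ and $x^0:=(\ell_0,\ell_0)$. Then $P^\star=0$ and $P\ge c$.

**The induction.** We prove the following for each round $i$.

1. At the start of the round, both coordinates of $\hat x$ lie in $[\frac78\ell_i,\frac98\ell_i]$.
2. For each step $k$ in a stage $s$ of the round, $U^k\le-V_i-\lambda\ell_i(H_{s+1}-G_i)$. The same bound holds with the output of stage $s$ in place of $\tilde x^k$.

Assume statement 1 for round $i$, and assume statement 2 before step $l$. We have $|\rho_k|\le\tilde y^{k+1}$. By Lemma 2.2 and (18), the part of $\sum_{k<l}\gamma_k|\rho_k|$ coming from round $i$ is at most

$$M^2\sum_s(H_{s+1}-H_s)\,\zeta\big(-V_i-\lambda\ell_i(H_{s+1}-G_i)\big)\le\frac{M^2I(V_i)}{\lambda\ell_i}\le\frac{\ell_{i+1}}{16},$$

where the sum runs over the stages of the round.

Apply Lemma 2.1 from the start of the round, where $T_s\le t_{j_i}/64$. A point of index at most $l$ in block $q$ of the round satisfies

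$$\begin{aligned}
&\tfrac78\ell_{i+1}\le x_e\le2\ell_i&&\text{always},\\
&x_e\le\tfrac98\ell_{i+1}&&\text{if }q\ge J_{e,i},\\
&x_e\ge\tfrac14\ell_i&&\text{if }q\le J_{e,i}-2.
\end{aligned}\tag{19}$$

These bounds are obtained as follows.

- Both upper bounds use (a) with $\ell=\ell_{i+1}$ and $\epsilon=2\ell_i/t_{J_{e,i}}$.
- The first lower bound uses (b) with $\ell=\ell_{i+1}$ and $\epsilon=2\ell_{i+1}/t_{J_{e,i+1}}\le\ell_{i+1}/(32t_{j_i+2})$.
- The last bound uses (b) with $\ell=\ell_i$ and $\epsilon=2\ell_i/t_{J_{e,i}}$.

By (19), $c\le-\ell_i/8$ in the blocks $q\le j_i-2$ of the round, and $c\le2\lambda\ell_i$ in its last three blocks.

Let $W:=w_{j_i-1}-G_i$ be the total dual weight of the first group of blocks. Lemma 2.2 gives $W\ge w_{j_i-1}/2$, so $H_{s+1}-G_i\le2\Lambda W$ throughout the round. If $s$ lies in the last three blocks, the contribution of round $i$ to (4) is therefore at most

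$$-\tfrac18\ell_iW+4\lambda\Lambda\ell_iW=-\tfrac1{16}\ell_iW\le-\lambda\ell_i(H_{s+1}-G_i).$$

In the earlier blocks, the same final bound is immediate. Previous rounds contribute at most $-V_i$. This proves statement 2 at step $l$, and likewise for an output of index $l$.

The last $\hat x$ of the round is also a point of block $j_i+2$. The argument for the first two lines of (19) therefore applies to both of its coordinates. This gives statement 1 for round $i+1$.

**The error.** By (19), each outer iterate $\bar x^{K_s}$ produced in block $j_i$ satisfies

$$P(\bar x^{K_s})\ge\tfrac14\lambda\ell_i-\tfrac98\ell_{i+1}=\tfrac18\lambda\ell_i.$$

By (18), this is at least $\frac18\lambda(i+1)\varepsilon_{K_s}$. Letting $i\to\infty$ proves (b). $\square$

## 6 Appendix: the proofs of technical results

### 6.1 The proof of Lemma 2.1

A proximal step of length $\theta$ maps $v$ to $v^+=v-\theta\rho_k-\theta\xi$, where $\xi\in\partial\varphi(v^+)$. Under (a), either $v^+\le\ell$ or $\xi\ge\epsilon$. Under (b), either $v^+\ge\ell$ or $\xi\le\epsilon$. These give, respectively,

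$$(v^+-\ell)_+\le(v-\ell-\theta\epsilon)_++\theta|\rho_k|,\qquad\min\{\ell,v^+\}\ge\min\{\ell,v\}-\theta\epsilon-\theta|\rho_k|.$$

Iterate these inequalities along $\hat x$ from index $K_r$ to index $K_s$.

Within stage $s$, each point is a convex combination of earlier points of the stage, or the result of a proximal step of length $\theta\le\gamma_k$ from such a point. The point $\bar x^{K_s}$ has weight zero. Thus step $k$ raises the common upper bound by at most $\gamma_k|\rho_k|$, and lowers the common lower bound by at most $\gamma_k(\epsilon+|\rho_k|)$. $\square$

### 6.2 The proof of Lemma 2.2

Balancedness gives

$$\frac{m_s}{4M}\le\Gamma_s\le Mm_s,\qquad\frac{m_s}M\le\frac1{\beta_s}\le Mm_s,\qquad\beta_s\Gamma_s\le M^2.$$

For $j\ge1$, it also gives $Q^j\le K_{s_j}\le2MQ^j$. Hence

$$\frac{Q^j}{4M}\le t_j\le2M^2Q^j,\qquad\frac{Q^j}M\le w_j\le2M^2Q^j.$$

All claims follow from the definitions of $Q$ and $\Lambda$. $\square$

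### 6.3 The proof of Proposition 3.4

Let $\mathcal L(x,y):=f(x)+\langle Ax,y\rangle-g^*(y)$, and let $(x^\star,y^\star)$ be a saddle point. Put

$$R_s:=\tfrac12\|\hat x^{K_s}-x^\star\|^2,\quad d_s:=B(y^\star,\dot y^s),\quad a_s:=\tfrac14\beta_s^2(m_s+1)^2,\quad S_s:=F_s(\bar x^{K_{s+1}})-P^\star.$$

We have $F_s(x^\star)\le P^\star$ and $F_s\ge P^\star-\beta_sd_s$. Take $z=x^\star$ in (3), subtract $P^\star$, multiply by $\tau_k^{-2}$, and sum over the stage. Using $j(j+2)=(j+1)^2-1$, we obtain

$$S_s/\beta_s\le(R_s-R_{s+1})/a_s+d_s/m_s.\tag{20}$$

The three-point inequality for the center update gives, for all $y\in\operatorname{dom}g^*$,

$$\big(\mathcal L(\bar x^{K_{s+1}},y)-P^\star\big)/\beta_s\le S_s/\beta_s+B(y,\dot y^s)-B(y,\dot y^{s+1}).\tag{21}$$

Under (2), $(a_s)$ is nondecreasing and $\sum_s1/m_s<\infty$. At $y=y^\star$ the left-hand side of (21) is nonnegative. So $E_s:=R_s/a_s+d_s$ satisfies $E_{s+1}\le(1+1/m_s)E_s$. It follows that $E_s\le C(R_0+\Delta_0)$ for all $s$.

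Sum (21) over the first $s$ stages and use (20) and the convexity of $\mathcal L(\cdot,y)$. Maximizing over $y$ yields

$$H_s\big(P(\check x^s)-P^\star\big)\le R_0/a_0+\sum_{r<s}d_r/m_r+\Delta_0.$$

Since $H_s\ge K_s/M$, this is the first bound. The second follows from

$$P(\bar x^{K_{s+1}})-P^\star\le S_s+\beta_s\Delta_s\le\beta_s(E_s+\Delta_s)$$

and $\beta_s=\mathcal O(1/K_{s+1})$. $\square$
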